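# Linear-size sparsifiers for matroids, set systems and the $k$-cuts of a hypergraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every weighted matroid or integer polymatroid of rank $r$ has a reweighting with $O(r/\varepsilon^2)$ non-zero weights that preserves every quotient within a factor $1\pm\varepsilon$. In particular, $O(n/\varepsilon^2)$ hyperedges preserve all $k$-cuts, for all $k$, of a hypergraph with $n$ nodes. More generally, every weighted set system of chain length $\ell$ has a sparsifier of size $O(\ell/\varepsilon^2)$, and size $\ell$ is necessary for some weights. For $m$ elements of unit weight and non-redundancy $\nu$ we obtain size $O(\nu\varepsilon^{-2}\log(2+m\varepsilon^2/\nu))$. This is best possible when $\varepsilon\le 1/15$, $\nu\ge\varepsilon^{-2}$ and $m\ge\nu\varepsilon^{-2}$. We also show that after deleting $O(1/\varepsilon^2)$ hyperforests, an unweighted hypergraph splits into two parts that share every $k$-cut almost equally. These are existence results. Our constructions examine every set of the system, so they are not polynomial for a hypergraph or for a matroid given by an oracle.

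**Keywords:** Sparsification · $k$-cut · Matroids · Chain length.

## 1 Introduction

Consider a hypergraph $H=(V,E)$ with $n$ nodes and weights $w$. For a partition $\mathcal P$ of $V$, let $\delta(\mathcal P)$ be the set of hyperedges that meet at least two classes. Frank, Király and Kriesell [16] proved that these sets determine how many disjoint hypertrees $H$ contains. Baïou and Barahona [2] used hypertree packings to bound and to compute minimum $k$-cuts. A hypertree has $n-1$ hyperedges, while $H$ may have exponentially many. It is natural to ask whether $O(n)$ hyperedges, suitably reweighted, can reproduce all the numbers $w(\delta(\mathcal P))$ with a small relative error.

The sets $\delta(\mathcal P)$ are *quotients*, that is, complements of flats, of a polymatroid of rank at most $n-1$. So the question extends to every polymatroid, and further to every family $\mathcal S$ of subsets of a set $E$. Given $w\in\mathbb R^E_+$ and $0<\varepsilon<1$, an *$\varepsilon$-sparsifier* is a vector $w'\in\mathbb R_+^E$, with support contained in that of $w$, such that
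$$(1-\varepsilon)\,w(S)\le w'(S)\le(1+\varepsilon)\,w(S)\quad\text{for all }S\in\mathcal S. \tag{1}$$
Its *size* is the cardinality of its support. Here we determine, for every family, the size needed for the worst weights, up to a factor that depends only on $\varepsilon$.

We first review earlier results, then we state ours and give the plan of the paper.

### 1.1 Previous Work

For the cuts of a graph, Benczúr and Karger [5] obtained size $O(n\log n/\varepsilon^2)$. Batson, Spielman and Srivastava [4] reached $O(n/\varepsilon^2)$ by a spectral method, and this is optimal [1], [8]. In a graph, preserving cuts also preserves $k$-cuts, but in a hypergraph it does not. Chen, Khanna and Nagda [10] obtained $O(n\log n/\varepsilon^2)$ for the cuts of a hypergraph.

Quanrud [22] gave a polynomial algorithm that sparsifies the quotients of a polymatroid of rank $r$ on $m$ elements to size $O(r\log m/\varepsilon^2)$. He also obtained $O(n\log n/\varepsilon^2)$ for the $k$-cuts of a hypergraph, and this was extended to hedgegraphs in [9]. Khanna, Putterman and Sudan [19] sparsified linear codes with a polylogarithmic overhead. Two recent preprints reach linear size through convex geometry, for $\ell_1$-norms on real subspaces [24] and for abelian Cayley graphs, which include binary linear codes [3]. They use a linear or group structure that a general matroid does not have.

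Arbitrary families were studied by Brakensiek and Guruswami [6], in terms of the *chain length* $\ell$ and the *non-redundancy* $\nu$, both defined in Section 2. They obtained size $O(\ell\log^6m/\varepsilon^2)$ for arbitrary weights and $O(\nu\log^6m/\varepsilon^2)$ for unit weights, with the lower bounds $\ell$ and $\nu$. Brakensiek, Guruswami and Putterman [7] lowered the first bound to $\ell\,\mathrm{polylog}(\ell/\varepsilon)/\varepsilon^2$. Lovett, Meka and Wang [20] reduced the dependence on $m$ in the second to one logarithm, up to lower-order factors, and showed that a logarithm is necessary.

### 1.2 Our Contribution

We prove that size $O(\ell/\varepsilon^2)$ suffices for every family and all weights (Theorem 9). Thus, for fixed $\varepsilon$, the size needed for the worst weights is $\Theta(\ell)$. This gives $O(r/\varepsilon^2)$ for all matroids and integer polymatroids, and $O(n/\varepsilon^2)$ for the $k$-cuts of hypergraphs of any rank. It also applies to linear codes over any field and to weighted constraint satisfaction problems.

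For unit weights we prove the bound $O(\nu\varepsilon^{-2}\log(2+m\varepsilon^2/\nu))$. We match it by a lower bound when $\varepsilon\le1/15$, $\nu\ge\varepsilon^{-2}$ and $m\ge\nu\varepsilon^{-2}$ (Theorems 14 and 15). Finally, for unweighted polymatroids we prove a splitting theorem that needs no reweighting (Theorem 17). For graphs, splittings of this kind come from the theorem of Marcus, Spielman and Srivastava [21].

The main step optimizes a random linear function over the intersection of a symmetric polyhedron with a box. This is the partial colouring method of Eldan and Singh [15], see also Rothvoss [25]. Repeated partial colouring was applied to graph sparsification in [23]. Our new ingredient is the treatment of the dual solution. It consists of two fractional packings of sets, and we round each to one random member of a family of VC dimension at most $\ell$. Random unions of sets were used in [6], within an entropy argument.

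Our linear programs have constraints for every member of $\mathcal S$. We do not know a polynomial algorithm that achieves linear size for a matroid given by an oracle. We have not tried to optimize the constants.

### 1.3 Organization

Section 2 fixes the notation and recalls two results on VC dimension. Section 3 deals with fractional packings. The main theorem and its consequences are in Section 4. Section 5 treats unit weights, and Section 6 gives the splitting theorem.

## 2 Preliminaries

Let $E$ be a finite set, $m=|E|$, and let $\mathcal S$ be a family of subsets of $E$ with at least one non-empty member. We write $x(S)$ for $\sum_{e\in S}x(e)$. Logarithms are in base 2, and $0<\varepsilon<1$ throughout.

Consider a sequence $(e_1,S_1),\dots,(e_t,S_t)$ with $e_i\in S_i\in\mathcal S$. It is *triangular* if $e_j\notin S_i$ for all $j>i$, and *diagonal* if $e_j\notin S_i$ for all $j\ne i$. The *chain length* $\ell=\ell(\mathcal S)$ is the maximum length of a triangular sequence. Equivalently, it is the maximum length of a strictly increasing chain $\emptyset\subset S_1\subset S_1\cup S_2\subset\cdots$. The *non-redundancy* $\nu=\nu(\mathcal S)$ is the maximum length of a diagonal sequence. We have $1\le\nu\le\ell$.

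**Remark 1** *For $F\subseteq E$, replacing every $S\in\mathcal S$ by $S\cap F$ increases neither $\ell$ nor $\nu$. Adding $E$ to $\mathcal S$ does not change $\nu$.*

### 2.1 Polymatroids and hypergraphs

A *polymatroid* is a monotone submodular function $f:2^E\to\mathbb Z_+$ with $f(\emptyset)=0$. Its *rank* is $f(E)$. A set $G$ is a *flat* if $f(G\cup\{e\})>f(G)$ for all $e\notin G$, and then $E\setminus G$ is a *quotient*. By submodularity, an intersection of flats is a flat, and if $G$ is a flat then $G\cap A$ is a flat of the restriction of $f$ to $A$.

**Lemma 2** *The quotients of a polymatroid of rank $r$ have chain length at most $r$. For a matroid equality holds.*

*Proof.* Take a triangular sequence of length $t$. The flat $G_i=E\setminus S_i$ contains $e_{i+1},\dots,e_t$ but not $e_i$. Hence
$$f(\{e_i,\dots,e_t\})-f(\{e_{i+1},\dots,e_t\})\ge f(G_i\cup\{e_i\})-f(G_i)\ge1 .$$
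Adding these inequalities gives $t\le r$. In a matroid, the elements of a basis with their fundamental cocircuits form a diagonal sequence of length $r$. ∎

For a hypergraph $H=(V,E)$ and $F\subseteq E$, let $f_H(F)$ be $|V|$ minus the number of components of $(V,F)$. This is a polymatroid of rank at most $|V|-1$. Each $\delta(\mathcal P)$ is a quotient, because each of its hyperedges joins different components of $(V,E\setminus\delta(\mathcal P))$. A set $F\subseteq E$ is a *hyperforest* if every non-empty $X\subseteq V$ contains at most $|X|-1$ members of $F$.

### 2.2 VC dimension

A family $\mathcal U$ *shatters* a set $T$ if every subset of $T$ has the form $U\cap T$ with $U\in\mathcal U$. The *VC dimension* of $\mathcal U$ is the largest cardinality of a shattered set. We use two classical results.

**Theorem 3** [26], [27] *A family of more than $\sum_{i\le t}\binom si$ subsets of a set with at most $s$ elements shatters a set with more than $t$ elements.*

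**Theorem 4** [12], see also [11, Chapters 3 and 4] *There is an absolute constant $c_0\ge1$ with the following property. Let $\mathcal U$ be a non-empty family of VC dimension at most $d$, where $d\ge1$. If $T$ is a finite set and $g$ is uniform in $\{-1,1\}^T$, then*
$$\mathbb E\,\max_{U\in\mathcal U}|g(U\cap T)|\le c_0\sqrt{d\,|T|}.$$

The usual entropy bound for binomial coefficients gives
$$\sum_{i\le s/10}\binom si\le2^{0.47s},\qquad \sum_{i\le s/20}\binom si\le2^{0.29s}. \tag{2}$$

## 3 Fractional packings of sets

In this section we fix $F\subseteq E$ and a vector $\sigma\in\mathbb R^F$ with positive entries, and we replace each $S\in\mathcal S$ by $S\cap F$. For $\alpha\in\mathbb R_+^{\mathcal S}$, the *load vector* of $\alpha$ is
$$z(e)=\sigma(e)\sum_{S\ni e}\alpha_S,\qquad e\in F. \tag{3}$$
Load vectors form a cone. Our goal is to show that differences of bounded load vectors cannot produce all sign patterns on a large set.

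Call $T\subseteq F$ *exposed* if each $e\in T$ belongs to a set $S\in\mathcal S$ such that $\sigma(e')<\sigma(e)$ for all other $e'\in S\cap T$. Let $d(\sigma)$ be the largest cardinality of an exposed set.

**Lemma 5** *We have $d(\sigma)\le\ell$. If $\sigma$ takes at most $q$ values, then $d(\sigma)\le q\nu$.*

*Proof.* Number an exposed set so that $\sigma(e_1)\le\dots\le\sigma(e_t)$, and let $S_i$ be the set given for $e_i$. If $j\ne i$ and $\sigma(e_j)\ge\sigma(e_i)$, then $e_j\notin S_i$. So the sequence is triangular, and the terms with a common value of $\sigma$ form a diagonal sequence. ∎

For $S\in\mathcal S$ and $\tau\in[0,\infty]$, let $S[\tau]=\{e\in S:\sigma(e)\ge\tau\}$. Let $\mathcal U$ be the family of all unions of such sets. It depends only on $\mathcal S$ and $\sigma$.

**Lemma 6** *The VC dimension of $\mathcal U$ is at most $d(\sigma)$. For every load vector $z$ there is a random set $U\in\mathcal U$ with*
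$$\Pr[e\in U]=1-\exp(-z(e))\quad\text{for all }e\in F.$$

*Proof.* Let $T$ be shattered and $e\in T$. Some member of $\mathcal U$ meets $T$ exactly in $e$, so the same is true of some set $S[\tau]$. Every other $e'\in S\cap T$ satisfies $\sigma(e')<\tau\le\sigma(e)$. Thus $T$ is exposed.

Now let $z$ be given by (3). Take independent exponential variables $\tau_S$ with rates $\alpha_S$, where $\tau_S=\infty$ if $\alpha_S=0$. Put $U=\bigcup_S S[\tau_S]$. Then
$$\Pr[e\notin U]=\prod_{S\ni e}\Pr[\tau_S>\sigma(e)]=\exp(-z(e)).\qquad ∎$$

**Lemma 7** *Let $d\ge\max\{1,d(\sigma)\}$, $M>0$ and $T\subseteq F$. Suppose that for every $g\in\{-1,1\}^T$ there are load vectors $z^+,z^-$ with*
$$z^+(e)-z^-(e)=g(e),\qquad z^+(e)+z^-(e)\le M\qquad\text{for all }e\in T.$$
*Then $|T|\le36\,c_0^2M^2d$.*

*Proof.* Fix $g$, and let $U^+,U^-$ be the random sets that Lemma 6 gives for $z^+/M$ and $z^-/M$. On $[0,M]$ the function $\psi(t)=1-\exp(-t/M)$ has derivative at least $1/(3M)$. Therefore
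$$\mathbb E\,[\,g(U^+\cap T)-g(U^-\cap T)\,]=\sum_{e\in T}g(e)\big(\psi(z^+(e))-\psi(z^-(e))\big)\ge\frac{|T|}{3M}.$$
It follows that $\max_{U\in\mathcal U}|g(U\cap T)|\ge|T|/(6M)$ for every $g$. Averaging over $g$ and using Theorem 4, we get $|T|/(6M)\le c_0\sqrt{d|T|}$. ∎

## 4 Sparsifiers of linear size

We first show how to remove a constant fraction of the support, and then we iterate. Let $c_1=600\,c_0$.

### 4.1 One rounding step

**Lemma 8** *Let $F\subseteq E$ have $s\ge1$ elements, and let $w,\sigma\in\mathbb R^F$ satisfy $0<w(e)\le\sigma(e)$ for all $e\in F$. Let $d\ge\max\{1,d(\sigma)\}$ and $\eta=c_1\sqrt{d/s}$. Then there is $x\in\mathbb R^F$ such that*

- *$|x(e)|\le w(e)$ for all $e\in F$;*
- *$|x(S\cap F)|\le\eta\,\sigma(S\cap F)$ for all $S\in\mathcal S$;*
- *$x(e)=-w(e)$ for at least $s/40$ elements $e$.*

*Proof.* As in Section 3, we replace each $S$ by $S\cap F$. If $\eta\ge1$ we take $x=-w$. So assume $\eta<1$, which implies $s\ge8$. For $g\in\{-1,1\}^F$ consider the linear program
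$$\max\sum_{e\in F}g(e)\,x(e)/\sigma(e) \tag{4}$$
$$-\eta\,\sigma(S)\le x(S)\le\eta\,\sigma(S)\quad\text{for }S\in\mathcal S, \tag{5}$$
$$-w(e)\le x(e)\le w(e)\quad\text{for }e\in F. \tag{6}$$
It is feasible and its value is at most $s$. Its dual is
$$\min\ \eta\sum_{S}\sigma(S)(\alpha^+_S+\alpha^-_S)+\sum_ew(e)(\beta^+_e+\beta^-_e) \tag{7}$$
$$\sum_{S\ni e}(\alpha^+_S-\alpha^-_S)+\beta^+_e-\beta^-_e=g(e)/\sigma(e)\quad\text{for }e\in F, \tag{8}$$
$$\alpha^+,\alpha^-,\beta^+,\beta^-\ge0. \tag{9}$$

An element $e$ is *tight* for $x$ if $|x(e)|=w(e)$. Call $g$ *bad* if some optimal solution of (4)-(6) has fewer than $s/20$ tight elements. We claim that fewer than half of the vectors $g$ are bad. The lemma follows from this. Indeed, if $x$ is optimal for a vector $g$ that is not bad, then $x$ or $-x$ has the three properties.

For each bad $g$, fix an optimal $x$ with fewer than $s/20$ tight elements, and an optimal dual solution. Let $z^+,z^-$ be the load vectors of $\alpha^+,\alpha^-$. The first term of (7) equals $\eta\,(z^+(F)+z^-(F))$, and it is at most $s$. So at most $s/20$ elements have $z^+(e)+z^-(e)>20/\eta$. Let $I(g)$ consist of these elements and the tight ones. Then $|I(g)|\le s/10$. If $e$ is not tight, complementary slackness gives $\beta^+_e=\beta^-_e=0$. Hence, by (8),
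$$z^+(e)-z^-(e)=g(e),\qquad z^+(e)+z^-(e)\le20/\eta\qquad\text{for all }e\in F\setminus I(g). \tag{10}$$

Suppose that at least $2^{s-1}$ vectors are bad. By (2), one set $I$ equals $I(g)$ for at least $2^{0.53s-1}$ of them. These have at least $2^{0.43s-1}$ different restrictions to $F\setminus I$. Since $s\ge8$, this number exceeds $2^{0.29s}$. By (2) and Theorem 3, there is $T\subseteq F\setminus I$, with $|T|>s/20$, such that every vector in $\{-1,1\}^T$ is the restriction of a bad $g$ with $I(g)=I$.

In view of (10), we can apply Lemma 7 to $T$ with $M=20/\eta$. We obtain
$$\frac s{20}<36\,c_0^2\,\frac{400}{\eta^2}\,d=\frac{14400}{600^2}\,s=\frac s{25},$$
a contradiction. ∎

### 4.2 The main theorem

Put $C=(160\,c_1)^2$ and consider the following procedure.

**Algorithm 1**

**Step 0.** Set $w_0=w$ and $j=0$.

**Step 1.** Let $F$ be the support of $w_j$, and $s_j=|F|$. If $s_j\le C\ell/\varepsilon^2$, stop and return $w_j$.

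**Step 2.** Apply Lemma 8 to $w_j$, with $\sigma=w_j$ and $d=\ell$. Extend $x$ by zeros, set $w_{j+1}=w_j+x$ and $j\leftarrow j+1$, and go to Step 1.

**Theorem 9** *For every family $\mathcal S$ of chain length $\ell$, every $w\in\mathbb R^E_+$ and every $0<\varepsilon<1$, there is an $\varepsilon$-sparsifier of size at most $C\ell/\varepsilon^2$.*

*Proof.* By Lemma 5, the choice $d=\ell$ is allowed in Step 2. Each $w_j$ is non-negative, the supports are nested, and $s_{j+1}\le(39/40)s_j$. So the algorithm stops, say with $w_J$. For $j<J$ and $S\in\mathcal S$ we have
$$|w_{j+1}(S)-w_j(S)|\le\eta_j\,w_j(S),\qquad\text{where }\eta_j=c_1\sqrt{\ell/s_j}.$$
Since $s_{J-1}>C\ell/\varepsilon^2$, we get $\eta_j\le(\varepsilon/160)(39/40)^{(J-1-j)/2}$. As $1/(1-\sqrt{39/40})<80$, it follows that $\sum_j\eta_j\le\varepsilon/2$. Thus $\prod_j(1-\eta_j)\ge1-\varepsilon$ and $\prod_j(1+\eta_j)\le\exp(\varepsilon/2)\le1+\varepsilon$. This proves (1) for $w'=w_J$. ∎

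Any upper bound on the chain length can be used in place of $\ell$. A random $g$ succeeds in Lemma 8 with probability above $1/2$. So Algorithm 1 solves $O(\log m)$ linear programs in expectation, each with at most $m$ variables and $2(m+|\mathcal S|)$ inequalities.

The lower bound below is due to Brakensiek and Guruswami. We include its short proof.

**Theorem 10** [6] *For every family $\mathcal S$ and $0<\varepsilon<1$, there are weights for which every $\varepsilon$-sparsifier has size at least $\ell$.*

*Proof.* Take a triangular sequence of length $\ell$, and let $w$ vanish outside $\{e_1,\dots,e_\ell\}$. Then $w(S_j)$ depends only on $w(e_1),\dots,w(e_j)$. Choose the weights in order so that $(1-\varepsilon)w(e_i)>(1+\varepsilon)\sum_{j<i}w(S_j)$. If a sparsifier had $w'(e_i)=0$, we would get $w'(S_i)\le\sum_{j<i}w'(S_j)<(1-\varepsilon)w(S_i)$. ∎

### 4.3 Matroids, $k$-cuts and codes

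Combining Lemma 2 with Theorems 9 and 10 gives the following.

**Corollary 11** *For any non-negative weights, the quotients of a polymatroid of rank $r$ have an $\varepsilon$-sparsifier of size at most $Cr/\varepsilon^2$. For every matroid of rank $r$, some weights require size $r$.*

Now let $H$ be a hypergraph with $n\ge2$ nodes, and $2\le k\le n$. Consider
$$\lambda_k(w)=\min_{|\mathcal P|=k}w(\delta(\mathcal P)),\qquad \kappa(w)=\min_{|\mathcal P|\ge2}\frac{w(\delta(\mathcal P))}{|\mathcal P|-1},$$
$$\mu_k(w)=\max_{b\ge0}\ \min_{\mathcal P}\big\{w(\delta(\mathcal P))-b(|\mathcal P|-k)\big\}.$$
The first is the value of a minimum $k$-cut. The second is the strength, which is the value of the fractional hypertree packing computed in [2]. The third is the lower bound for $k$-cut studied there.

**Corollary 12** *Every weighted hypergraph with $n$ nodes has a reweighted sub-hypergraph, with at most $C(n-1)/\varepsilon^2$ hyperedges, that preserves $w(\delta(\mathcal P))$ within a factor $1\pm\varepsilon$ for every partition $\mathcal P$. It preserves $\kappa$, and $\lambda_k$ and $\mu_k$ for all $k$, within the same factor.*

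*Proof.* Apply Corollary 11 to $f_H$. Each of the three quantities is a non-decreasing and positively homogeneous function of the numbers $w(\delta(\mathcal P))$. ∎

The first statement holds with the same proof for the hedgegraphs of [9], since their polymatroid also has rank at most $n-1$.

For a predicate $P$ on a finite domain and $n$ variables, let $E$ be the set of all possible constraints. Each assignment defines the set of constraints that it satisfies. Let $\ell_P(n)$ be the chain length of this family. A weighted instance is a vector in $\mathbb R_+^E$.

**Corollary 13** *(a) The supports of the words of a linear code of dimension $r$, over any field and with any non-negative weights, have an $\varepsilon$-sparsifier of size at most $Cr/\varepsilon^2$.*

*(b) Every weighted instance of $P$ on $n$ variables has an $\varepsilon$-sparsifier with at most $C\ell_P(n)/\varepsilon^2$ constraints, and some instance requires $\ell_P(n)$.*

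*Proof.* The zero set of a codeword is a flat of the matroid of columns of a generator matrix. So (a) follows from Corollary 11. Part (b) is a case of Theorems 9 and 10. ∎

## 5 Unit weights

When all weights are one, $\nu$ can be much smaller than $\ell$. For instance, a chain of nested sets has $\nu=1$. In this section we write $a=m\varepsilon^2/\nu$.

### 5.1 An upper bound

**Theorem 14** *Let $C'=(2560\,c_1)^2$. For every family of non-redundancy $\nu$ on $m$ elements, the all-ones vector has an $\varepsilon$-sparsifier of size at most*
$$s^*=C'\,\nu\,\varepsilon^{-2}\log(2+m\varepsilon^2/\nu).$$

*Proof.* By Remark 1 we can assume $E\in\mathcal S$. We start with the all-ones vector $w_0$, and we keep the invariant
$$\big|w_j(S)-|S|\big|\le\varepsilon|S|\quad\text{for all }S\in\mathcal S. \tag{11}$$
Suppose that the support of $w_j$ has $s_j>s^*$ elements. Let $F$ consist of those with $w_j(e)\le4m/s_j$. Since $w_j(E)\le2m$, we have $|F|\ge s_j/2$.

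For $e\in F$, let $\sigma(e)$ be the least of the numbers $1,2,4,\dots$ that is at least $w_j(e)$. Then $\sigma(e)\le1+2w_j(e)$, so (11) gives $\sigma(S\cap F)\le5|S|$. Also $\sigma(e)\le8m/s_j$, and $m/s_j\le a$ because $s_j\ge\nu/\varepsilon^2$. Hence $\sigma$ takes at most $\log(16a)\le5\log(2+a)$ values. By Lemma 5, we can apply Lemma 8 with
$$d=5\nu\log(2+a)=5\varepsilon^2s^*/C'.$$
Extend the resulting $x$ by zeros and put $w_{j+1}=w_j+x$. Then $s_{j+1}\le(79/80)s_j$, and
$$|w_{j+1}(S)-w_j(S)|\le5c_1\sqrt{2d/s_j}\;|S|\le\frac{\varepsilon}{160}\sqrt{s^*/s_j}\;|S|.$$
All of $s_0,\dots,s_j$ exceed $s^*$, so $\sum_{i\le j}\sqrt{s^*/s_i}\le1/(1-\sqrt{79/80})<160$. Adding the errors of these steps gives (11) for $w_{j+1}$. We continue until the support has at most $s^*$ elements. ∎

### 5.2 A lower bound

The construction below nests many copies of a graph that is hard to sparsify. It combines the source of the factor $\varepsilon^{-2}$ in [1], [8] with the source of the logarithm in [20].

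**Theorem 15** *Let $0<\varepsilon\le1/15$, and let $\nu\ge\varepsilon^{-2}$ and $m\ge\nu\varepsilon^{-2}$ be integers. There is a family on $m$ elements, of non-redundancy at most $\nu$, such that every $\varepsilon$-sparsifier of the all-ones vector has size at least*
$$\tfrac1{3200}\,\nu\,\varepsilon^{-2}\log(2+m\varepsilon^2/\nu).$$

*Proof.* Let $h=\lfloor1/(200\varepsilon^2)\rfloor\ge1$ and $p=\lfloor\nu/(2h)\rfloor\ge1$. Let $G$ be the disjoint union of $p$ copies of $K_{h,h}$. It has at most $\nu$ nodes and $N=ph^2$ edges, where
$$\frac{\nu}{1600\,\varepsilon^2}\le N\le\frac{\nu}{400\,\varepsilon^2}.$$
Let $L=\lfloor\log(m/N)\rfloor$. Since $a\ge1$, we have $L\ge\log(200a)\ge\log(2+a)$.

For $j=1,\dots,L$, let $E_j$ contain $2^{j-1}$ new copies of each edge of $G$. This uses fewer than $m$ elements, and the remaining ones will belong to no set. For a node set $X$, let $\delta(X)$ be its cut in $G$. The set $S(j,X)$, of *level* $j$, consists of $E_1\cup\dots\cup E_{j-1}$ and the copies in $E_j$ of the edges in $\delta(X)$. These sets form our family.

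Consider a diagonal sequence of length $t\ge2$. A set of lower level is contained in every set of higher level, so all its sets have the same level $j$. All its elements lie in $E_j$, since the earlier elements belong to every set of level $j$. So it gives a diagonal sequence of cuts of $G$, and $t\le\nu$ by Lemma 2.

Now let $w'$ be an $\varepsilon$-sparsifier, and fix $j$. For an edge $uv$, define $y(uv)$ so that its copies in $E_j$ have total weight $2^{j-1}(1+y(uv))$ under $w'$. Each $S(j,X)$ has fewer than $2^jN$ elements. Subtracting the inequalities (1) for two sets of level $j$, we obtain
$$y(\delta(X))-y(\delta(X'))\le4\varepsilon N\quad\text{for all }X,X'.$$
Give signs $\xi_u$ to the left nodes of $G$ and $\zeta_v$ to the right nodes. The edges with $\xi_u=\zeta_v$ form a cut, and so do the edges with $\xi_u\ne\zeta_v$. Thus
$$\sum_{uv}y(uv)\,\xi_u\zeta_v\le4\varepsilon N. \tag{12}$$

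Let $n_u\le h$ be the number of edges at the left node $u$ with $y(uv)=-1$. Choose $\zeta$ at random, and let $\xi_u$ be the sign of $\sum_vy(uv)\zeta_v$. Khintchine's inequality gives $\mathbb E|\sum_vy(uv)\zeta_v|\ge(\sum_vy(uv)^2/3)^{1/2}\ge n_u/\sqrt{3h}$. So (12) implies
$$\sum_un_u\le4\varepsilon\sqrt{3h}\,N<N/2 .$$
Hence more than $N/2$ edges have a copy in $E_j$ with positive weight. Summing over $j$, the size of $w'$ is at least $LN/2$. ∎

The argument for $j=1$ involves only the cuts of $G$. So it also shows that the factor $\varepsilon^{-2}$ in Theorem 9 and Corollary 11 cannot be improved when $\varepsilon\le1/15$ and $\ell$, or $r$, is at least $\varepsilon^{-2}$.

## 6 Splitting without reweighting

For polymatroids with unit weights we can balance all quotients using only signs, after deleting a few independent sets. Call $I\subseteq E$ *independent* if $|J|\le f(J)$ for all $J\subseteq I$. These sets form a matroid with rank function $X\mapsto\min_{Y\subseteq X}\{f(Y)+|X\setminus Y|\}$, see [14]. By the matroid partition theorem [13], if $|A|\le qf(A)$ for all $A\subseteq R$, with $q$ a positive integer, then $R$ can be partitioned into $q$ independent sets.

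Given flats $G_1\subseteq\dots\subseteq G_t=E$, their *layers* are $G_1,G_2\setminus G_1,\dots,G_t\setminus G_{t-1}$. A set is *layered* if it is a union of layers of some chain of flats. The complement of a layered set is layered. The proof below uses a counting argument of Fredman for the maxima of sets, see [17].

**Lemma 16** *If $f(E)\le r$ and $r\ge1$, then the layered sets have VC dimension at most $13r$.*

*Proof.* The intersection of a layered set with $T$ is layered for the restriction of $f$ to $T$. So it is enough to show that a polymatroid of rank at most $r$, on $m\ge13r$ elements, has fewer than $2^m$ layered sets.

Take disjoint sets $X_e$ with $|X_e|=f(\{e\})$, and write $X(A)=\bigcup_{e\in A}X_e$. Then
$$\rho(Y)=\min_{A\subseteq E}\{f(A)+|Y\setminus X(A)|\}$$
is the rank function of a matroid on $X(E)$, and $\rho(X(A))=f(A)$ for all $A$, see [18]. Every permutation of a set $X_e$ is an automorphism of this matroid. Fix an order on each $X_e$, and assign its elements to the layer of $e$.

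Consider a layered set $U$ and its chain. Choose a basis $B$ such that $B\cap X(G_i)$ is a basis of $X(G_i)$ for every $i$. We can assume that $B$ meets each $X_e$ in an initial segment. So there are at most $\binom{m+r}{r}$ possibilities for $B$. Order $B$ consistently with the layers.

For $e$ with $f(\{e\})>0$, let $B_e$ be the smallest subset of $B$ that spans $X_e$. Let $\pi(e)$ be the last element of $B_e$. If $e$ lies in layer $i$, then $X_e$ is spanned by $B\cap X(G_i)$. It is not spanned by the part of $B$ in earlier layers, because $G_{i-1}$ is a flat, or because $f(\{e\})>0$ when $i=1$. Thus $\pi(e)$ lies in the same layer as $e$. The elements with $f(\{e\})=0$ all lie in $G_1$. Therefore $U$ is determined by $B$, by $\pi$, and by at most $r+1$ bits, which tell whether $U$ contains the layer of each element of $B$ and the layer $G_1$.

Given $B$, the map $\pi$ is determined by the numbers $|\pi^{-1}(b)|$, $b\in B$. Indeed, let $\pi'$ come from another order of $B$ and have the same numbers. Let $\mathrm{pos}(b)$ be the position of $b$ in the first order. Then $\mathrm{pos}(\pi'(e))\le\mathrm{pos}(\pi(e))$ for all $e$, and the two sides have the same sum over $e$. Hence $\pi'=\pi$. So there are at most $\binom{m+r}{r}$ possibilities for $\pi$.

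The number of layered sets is thus at most
$$2^{r+1}\binom{m+r}{r}^2\le\big(30\,(1+m/r)^2\big)^r .$$
This is less than $2^m$ when $m/r\ge13$. ∎

**Theorem 17** *Let $f$ be a polymatroid on $E$, $0<\varepsilon<1$, and $q=\lceil52\,c_0^2/\varepsilon^2\rceil$. Then $E$ can be partitioned into $q$ independent sets and two sets $E^+,E^-$, all possibly empty, so that every quotient $S$ satisfies*
$$\big|\,|S\cap E^+|-|S\cap E^-|\,\big|\le\varepsilon\,|S\cap(E^+\cup E^-)|. \tag{13}$$

*Proof.* Elements with $f(\{e\})=0$ belong to no quotient, and we put them in $E^+$. Let $R$ be the set of elements not yet placed. If $|A|\le qf(A)$ for all $A\subseteq R$, we partition $R$ into $q$ independent sets and we are done. Otherwise take $A\subseteq R$ with $|A|>qf(A)$, and let $r=f(A)\ge1$.

By Lemma 16 and Theorem 4, there is $g\in\{-1,1\}^A$ such that $|g(U)|\le c_0\sqrt{13r|A|}$ for every layered set $U$ of the restriction of $f$ to $A$. Start with $G=A$. While some quotient $S$ has $|g(S\cap G)|>\varepsilon|S\cap G|$, replace $G$ by $G\setminus S$. The successive sets $G$ form a chain of flats of this restriction.

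Suppose that $G$ becomes empty. Then the removed sets are the layers of this chain. Let $U$ be the union of those on which the sum of $g$ is positive. We get
$$\varepsilon|A|<g(U)-g(A\setminus U)\le2c_0\sqrt{13r|A|}.$$
This gives $|A|<qr$, a contradiction.

So the process ends with $G\ne\emptyset$, and $|g(S\cap G)|\le\varepsilon|S\cap G|$ for every quotient $S$. We place the elements of $G$ in $E^+$ or $E^-$ according to their signs, and we repeat with the smaller set $R$. Adding the inequalities for the successive sets $G$ gives (13). ∎

A set $I$ that is independent for $f_H$ is a hyperforest. Indeed, if $J$ is the set of its hyperedges contained in a non-empty set $X\subseteq V$, then $|J|\le f_H(J)\le|X|-1$. This gives our last result.

**Corollary 18** *From any unweighted hypergraph one can delete $O(1/\varepsilon^2)$ hyperforests, and colour the remaining hyperedges with two colours, so that the following holds. For every partition $\mathcal P$, each colour has at least a fraction $(1-\varepsilon)/2$ of the remaining hyperedges of $\delta(\mathcal P)$.*
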